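# Chatterjee-type correlation coefficients with bounded symmetric kernels: the exact condition for consistency and a lower bound for all estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Li (2024) extended Chatterjee's correlation coefficient to a family $\xi_n^{(h,F)}$, indexed by a kernel $h$ and a c.d.f. $F$. They proved consistency under every distribution of $(X,Y)$ when $h$ is continuous. We determine how far this result extends. Let $h$ be nonnegative, bounded, symmetric, Borel and zero on the diagonal. Let $F$ be continuous and strictly increasing, and fix a law of $Y$ for which the normalizing constant is positive. We prove that $\xi_n^{(h,F)}$ is consistent under all joint laws with this marginal if and only if the increments of $h$ over rectangles satisfy a Lusin-type condition. When the condition fails, no estimator is consistent under all these laws, even if both marginals are known. For every such $h$, the worst-case limiting error of $\xi_n^{(h,F)}$ is at most twice that of any estimator, and the factor two is sharp. The condition allows jumps: for the kernel $\mathrm I(|y-z|>t)+c\,\mathrm I(|y-z|=t)$ with $0<t<1$ and $0\le c\le1$, estimation that is consistent under all distributions is possible if and only if $c=1/2$.

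## 1 Introduction

An attractive feature of the correlation coefficient of Chatterjee (2021) is that it converges to its population value under every joint distribution with non-constant $Y$. No density or smoothness is required, although the limit is defined through the conditional law of $Y$ given $X$. This paper asks which related measures of dependence can be estimated in the same generality.

### 1.1 The Gao–Li correlation coefficients

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. copies of $(X,Y)$. Fix a continuous, strictly increasing c.d.f. $F$, and put $U=F(Y)$ and $U_i=F(Y_i)$. Let $U_{[1]},\dots,U_{[n]}$ be the $U_i$ listed in increasing order of the $X_i$, with ties broken uniformly at random. Gao and Li (2024) introduced
$$
\xi_n^{(h,F)}=1-\frac{\zeta_n}{\chi_n},\qquad
\zeta_n=\frac1n\sum_{i=1}^{n-1}h(U_{[i]},U_{[i+1]}),\qquad
\chi_n=\frac1{n^2}\sum_{i,j=1}^n h(U_i,U_j).
$$
Let $\mu$ be the law of $U$, and let $U,U'$ be conditionally i.i.d. given $X$. The corresponding correlation measure is
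$$
\xi^{(h,F)}=1-\frac{\zeta}{\chi},\qquad \zeta=\mathbb E\,h(U,U'),\qquad \chi=\iint h\,d\mu\,d\mu .
$$
The coefficient and the measure are set to $1$ when their denominators vanish. Theorem 1 of Gao and Li gives almost sure convergence of $\zeta_n$, $\chi_n$ and $\xi_n^{(h,F)}$ to these limits for continuous $h$. Their Remark 2.3 stresses the role of continuity and notes that the conclusion fails for $h(y,z)=\mathrm I(y\ne z)$.

### 1.2 Motivation

Consider the threshold kernels
$$
h_{t,c}(y,z)=\mathrm I(|y-z|>t)+c\,\mathrm I(|y-z|=t),\qquad 0<t<1,\quad 0\le c\le1 .
$$
Take $t=1/2$. Let $X$ be uniform on $[0,1]$, let $B\sim\mathrm{Bernoulli}(1/2)$ be independent of $X$, and put
$$
U=(X+B)/2. \tag{1.1}
$$
Two consecutive responses are more than $1/2$ apart exactly when $B$ changes from $0$ to $1$. Hence $\zeta_n\to1/4$, whereas $\zeta=c/2$. In this example the coefficient is consistent for $c=1/2$ and for no other $c$.

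This raises two questions. Does the discontinuous kernel $h_{t,1/2}$ work under every distribution? When the coefficient fails, can another estimator succeed?

### 1.3 Our contributions

Throughout the paper we assume the following condition. Its upper bound is only a normalization, since rescaling $h$ does not change the coefficient.

**(A)** $h:[0,1]^2\to[0,1]$ is Borel and symmetric, and $h(y,y)=0$ for all $y$.

Our results are as follows.

1. For each marginal law $\mu$, we give a necessary and sufficient condition on $h$ for $\zeta_n$ to be consistent under all joint laws with that marginal. The same condition is necessary for any estimator to have this property.
2. No estimator has a worst-case limiting error below half that of $\zeta_n$. Among estimators that are consistent whenever the conditional law of $U$ takes finitely many values, $\zeta_n$ is exactly optimal.
3. For kernels with jumps along strictly monotone curves, the condition holds for all $\mu$ exactly when $h$ takes the midpoint value of each jump, with countably many exceptional points.
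4. For kernels whose correlation measure is always nonnegative, it suffices to check consistency in the single case $X=U$.
5. We characterize when the rank-based measure can be estimated under all laws with an unknown continuous marginal of $Y$.

**Outline of the paper.** Section 2 states the two main theorems. Section 3 makes the condition explicit for two classes of kernels. Section 4 treats the rank-based measure and reviews related works, and Section 5 concludes. The proofs are in Appendices A–C.

**Notations.** We write $\lambda$ for Lebesgue measure on $[0,1]$ and $\delta_y$ for the point mass at $y$. The letter $\mu$ denotes a probability law on $(0,1)$, and $\mu_x$ is the conditional law of $U$ given $X=x$. Let $\mathcal P_\mu$ be the set of laws of $(X,U)$ with $X\sim\lambda$ and $U\sim\mu$. Let $\mathcal S_\mu\subset\mathcal P_\mu$ consist of the laws for which $x\mapsto\mu_x$ takes finitely many values. An estimator is a sequence $T=(T_n)$ of real Borel functions of $(X_i,U_i)_{i\le n}$. It may depend on $h$ and $\mu$.

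## 2 The exact condition for consistency

We state the results for $\zeta$, and this loses nothing. Suppose that $\chi>0$. By McDiarmid's inequality, $\chi_n$ concentrates at $\chi$ exponentially fast. Since $\zeta_n\le n\chi_n$, it follows that
$$
\xi_n^{(h,F)}-(1-\zeta_n/\chi)\to0\quad\text{a.s. and in }L^1 .
$$
Both theorems of this section therefore hold for $\xi^{(h,F)}$, with all errors divided by $\chi$. If $\chi=0$, then $\xi_n^{(h,F)}=\xi^{(h,F)}=1$ a.s.

**Definition 1** (Flat sets). For $w=(y,z)$ and $w'=(y',z')$, put
$$
\square h(w,w')=h(y,z)+h(y',z')-h(y,z')-h(y',z).
$$
A Borel set $A\subset(0,1)^2$ is *$\varepsilon$-flat* if $|\square h(w,w')|\le\varepsilon$ for all $w,w'\in A$.

**(R$_\mu$)** (Rectangle condition). For every $\varepsilon>0$, every nonzero finite Borel measure on $(0,1)^2$ whose two marginals are absolutely continuous with respect to $\mu$ gives positive mass to some $\varepsilon$-flat set.

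The measures in this condition may be singular with respect to $\mu\otimes\mu$. For instance, they may be carried by a curve.

**Theorem 1** (Necessary and sufficient condition for consistency). *Assume (A) and fix $\mu$. The following are equivalent.*

(i) *$h$ satisfies (R$_\mu$).*

(ii) *$\zeta_n\to\zeta$ almost surely under every law of $(X,U)$ with $U\sim\mu$.*

(iii) *Some estimator converges in probability to $\zeta(P)$ under every $P\in\mathcal P_\mu$.*

**Remark 2.1.** If $h$ is continuous, all sufficiently small squares are $\varepsilon$-flat. This recovers the theorem of Gao and Li for symmetric $h$.

**Remark 2.2.** Statement (iii) asks for neither a rate nor uniformity in $P$. Thus, when (R$_\mu$) fails, every estimator is inconsistent under some fixed distribution, although both marginals are known.

### 2.1 A lower bound for all estimators

To measure the size of the failure, define the worst-case limiting errors
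$$
e(T)=\sup_{P\in\mathcal P_\mu}\limsup_{n\to\infty}\mathbb E_P|T_n-\zeta(P)|,\qquad
e_0(T)=\sup_{P\in\mathcal S_\mu}\limsup_{n\to\infty}\mathbb E_P|T_n-\zeta(P)| .
$$
Let $\Delta=\Delta(h,\mu)$ be the value of $e(T)$ for $T_n=\zeta_n$. By Lemma A.1, allowing other marginals of $X$ would not increase $\Delta$.

**Theorem 2** (Optimality of the coefficient). *Assume (A) and fix $\mu$. The estimator $T_n=\zeta_n$ has $e_0(T)=0$, and every estimator $T$ satisfies*
$$
e(T)+e_0(T)\ge\Delta .
$$
*In particular, $e(T)\ge\Delta/2$ always, and $e(T)\ge\Delta$ if $e_0(T)=0$.*

**Remark 2.3.** The constant $1/2$ cannot be increased. Take $h(y,z)=\mathrm I(y\ne z)$ and $\mu=\lambda$. Then $\zeta_n=1-1/n$ a.s., while $\zeta=0$ when $U=X$. Hence $\Delta=1$. The constant estimator $T_n=1/2$ has $e(T)=1/2$.

**Remark 2.4.** Both sides of Theorem 2 are governed by the bias caused by grouping $X$ into small bins. The bias of $\zeta_n$ is an average of such biases, up to $6/n$. Conversely, a random relabelling of $X$ hides the variation within bins from any estimator, at infinitely many sample sizes.

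## 3 Verifying the rectangle condition

### 3.1 Kernels with jumps

The next condition describes piecewise continuous kernels.

**(J)** The discontinuities of $h$ in $(0,1)^2$ lie on countably many horizontal lines, vertical lines and curves $\Gamma_j=\{(y,g_j(y)):y\in I_j\}$. Here $I_j\subset(0,1)$ is an open interval, and $g_j:I_j\to(0,1)$ is continuous and strictly monotone. At all but countably many $w\in\Gamma_j$, the function $h(y,z)$ has limits $h_j^+(w)$ and $h_j^-(w)$ as $(y,z)\to w$ with $z>g_j(y)$ and with $z<g_j(y)$, respectively.

**Corollary 1** (Midpoint rule). *Assume (A) and (J). Then (R$_\mu$) holds for every $\mu$ if and only if, for each $j$,*
$$
h(w)=\tfrac12\{h_j^+(w)+h_j^-(w)\}\quad\text{for all but countably many }w\in\Gamma_j .
$$
*In particular, let $h(y,z)=\psi(|y-z|)$, where $\psi:[0,1]\to[0,1]$ is nondecreasing and $\psi(0)=0$. Then (R$_\mu$) holds for every $\mu$ if*
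$$
\psi(0+)=0,\qquad \psi(t)=\tfrac12\{\psi(t-)+\psi(t+)\}\quad(0<t<1).
$$
*Otherwise (R$_\lambda$) fails.*

This answers both questions of Section 1.2. The coefficient with kernel $h_{t,1/2}$ is consistent under every distribution, and for $c\ne1/2$ no estimator is. The jumps of $\psi$ may even be dense. The kernel $\mathrm I(y\ne z)$ fails because it equals $0$ on the diagonal, where both one-sided limits are $1$.

**Remark 3.1.** For $h_{1/2,c}$ and $\mu=\lambda$ we can compute $\Delta$. Almost surely $\zeta_n$ does not depend on $c$, so its limiting error is $|c-\frac12|\,\mathbb P(|U-U'|=\frac12)$. On this event exactly one of $U,U'$ is below $1/2$. Its probability is therefore at most $1/2$, with equality in (1.1). Hence $\Delta=\frac12|c-\frac12|$. Since $\chi=1/4$, every estimator of $\xi^{(h,F)}$ has worst-case limiting error at least $1/2$ when $c=0$.

**Remark 3.2.** The positive result cannot be reduced to continuous kernels by recoding the response. Suppose that $h(y,z)=h_0(g(y),g(z))$, with $g$ a Borel map into a separable metric space and $h_0$ continuous. By Lusin's theorem, the restriction of $h$ to $L\times L$ is continuous for some compact $L$ with $\lambda(L)>1/2$. The set $\{y:y\in L,\ y+\frac12\in L\}$ has positive measure, so it has a non-isolated point $y$. But $h_{1/2,1/2}(y',y+\frac12)$ equals $1/2$ at $y'=y$, and equals $0$ or $1$ at all nearby $y'\ne y$.

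### 3.2 Kernels with the normalization property

Suppose that $\xi^{(h,F)}\ge0$ under all distributions, which is property (P1) of Gao and Li. Take $\mu$ uniform on $y_1,\dots,y_m$ and small weights $\omega_i$ with sum zero. Let $\mu_x$ equal each of $\mu\pm\sum_i\omega_i\delta_{y_i}$ with probability $1/2$. Then
$$
\sum_{i,j}\omega_i\omega_jh(y_i,y_j)=\zeta-\chi\le0 .
$$
By Schoenberg (1938), such a kernel is a squared Hilbert-space distance. Thus $\sqrt h$ satisfies the triangle inequality on $(0,1)$.

**Corollary 2** (One distribution decides). *Assume (A), and suppose that $\sqrt h$ satisfies the triangle inequality on $(0,1)$. For each $\mu$, the following are equivalent.*

(i) *$h$ satisfies (R$_\mu$).*

(ii) *$\zeta_n\to0$ in probability when $X=U\sim\mu$.*

(iii) *There is a countable set $Q\subset(0,1)$ such that $\inf_{q\in Q}h(y,q)=0$ for $\mu$-almost every $y$.*

Statement (iii) says that $\mu$ is carried by a separable set for the pseudometric $\sqrt h$.

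## 4 Rank-based correlation measures

The rank-based measure of Gao and Li replaces $F$ by the unknown c.d.f. $F_Y$. For continuous $Y$ its denominator is the known constant $\iint h\,d\lambda\,d\lambda$. It remains to estimate
$$
\tilde\zeta=\mathbb E\,h(F_Y(Y),F_Y(Y')),
$$
where $Y,Y'$ are conditionally i.i.d. given $X$. Their Theorem 5 does this for Lipschitz $h$.

**Theorem 3** (Unknown continuous marginal). *Assume (A). If (R$_\lambda$) holds, some rank statistic converges almost surely to $\tilde\zeta$ under every law of $(X,Y)$ with continuous $F_Y$. If (R$_\lambda$) fails, no estimator converges in probability to $\tilde\zeta$ under all laws with uniform marginals.*

**Remark 4.1.** Our estimator smooths $h$ and uses a subsample. Some modification of the original rank statistic is needed, because that statistic evaluates $h$ only at rational points. For example, $h(y,z)=\frac12|y-z|\{1+\mathrm I(y,z\in\mathbb Q)\}$ satisfies (R$_\lambda$), but the original statistic tends to $2\tilde\zeta$.

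### 4.1 Other related works

Deb, Ghosal and Sen (2020, Theorem 3.1) proved consistency of graph-based coefficients for positive-definite kernels with a separable reproducing kernel Hilbert space. For such kernels, the sufficiency of (iii) in Corollary 2 is essentially their result. We show that separability up to a null set is also necessary, for any estimator. By Remark 3.2, the kernel $h_{1/2,1/2}$ lies outside their setting.

Limbach (2026) studied $\phi(t)=\mathbb P(|F_Y(Y)-F_Y(Y')|\le t)$. His Theorem 3.1 estimates $\phi(t)$ consistently when $|F_Y(Y)-F_Y(Y')|$ has no atom at $t$. His Proposition 3.5 estimates $\phi(0)$ along a suitable sequence of thresholds. Corollary 1 and Theorem 3 show that, for each fixed $t\in[0,1)$, no estimator of $\phi(t)$ is consistent under all copulas. In particular, those thresholds must depend on the distribution.

Bücher and Dette (2024) showed that Chatterjee's measure is not weakly continuous, which obstructs inference that is uniform over distributions. Our lower bound concerns pointwise consistency, for which Le Cam and Schwartz (1960) gave an abstract criterion in general models.

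The continuity property in Remark 3.2, required on product sets of nearly full measure, is the *virtual continuity* of Vershik, Zatitskiy and Petrov (2014). It suggested the form of the weaker condition (R$_\mu$). Our use of Lusin's theorem and bounded differences follows Chatterjee (2021). The random relabelling is in the spirit of Devroye (1982). Appendix B uses a duality theorem of Kellerer (1984), much as Beiglböck et al. (2009) do for transport plans.

## 5 Discussion

For bounded symmetric kernels, the Gao–Li coefficient is consistent under all distributions whenever any estimator is. In the remaining cases its worst-case limiting error is optimal within a factor of two.

Several questions remain. First, we have not characterized the kernels for which the unmodified rank statistic is consistent. Second, Theorem 2 places $\inf_T e(T)$ in $[\Delta/2,\Delta]$ but does not give its value for each $h$. Third, the laws in our lower bound depend on $x$ very irregularly, so the bound does not apply to models with prescribed smoothness in $x$.

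## Appendix A. Proof of Theorem 2

For finite signed measures put $H(\alpha,\beta)=\iint h\,d\alpha\,d\beta$. For $P\in\mathcal P_\mu$, fix a Borel version of $(\mu_x)$ and define
$$
K(x,x')=H(\mu_x,\mu_{x'}),\qquad D(x,x')=H(\mu_x-\mu_{x'},\mu_x-\mu_{x'}).
$$
Then $0\le K\le1$, $|D|\le2$ and $\zeta(P)=\int_0^1K(x,x)\,dx$.

A *partition* means a finite Borel partition of $[0,1]$. Its *mesh* is the largest diameter of a cell. Null cells are omitted from sums. For a partition $\mathcal A$, put
$$
\rho_{\mathcal A}=\sum_{A\in\mathcal A}\frac{\lambda|_A\otimes\lambda|_A}{\lambda(A)},\qquad Z_P(\mathcal A)=\int K\,d\rho_{\mathcal A}.
$$
Thus $Z_P(\mathcal A)$ is the value of $\zeta$ after $X$ is replaced by its cell. Both marginals of $\rho_{\mathcal A}$ equal $\lambda$, so
$$
\zeta(P)-Z_P(\mathcal A)=\tfrac12\int D\,d\rho_{\mathcal A}. \tag{A.1}
$$
Finally, define
$$
\omega_P(r)=\sup_{\operatorname{mesh}(\mathcal A)\le r}|Z_P(\mathcal A)-\zeta(P)|,\qquad d(P)=\lim_{r\downarrow0}\omega_P(r).
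$$

**Lemma A.1.** *For every law of $(X,U)$ with $U\sim\mu$, some $P\in\mathcal P_\mu$ gives the same $\zeta$ and, for each $n$, the same distribution of $\zeta_n$. Moreover, $\zeta_n-\mathbb E\zeta_n\to0$ almost surely and in $L^1$.*

*Proof.* Let $\eta$ be an independent uniform variable, and put $V=(1-\eta)F_X(X-)+\eta F_X(X)$. Then $V$ is uniform and $X=F_X^{-1}(V)$ a.s. (Rüschendorf, 2009). The conditional law of $U$ given $V$ therefore equals its conditional law given $X$. Sorting by $V$ amounts to sorting by $X$ with random tie-breaking. So we can take $P$ to be the law of $(V,U)$.

Deleting an observation changes $n\zeta_n$ by an amount in $[-2,1]$, and inserting one changes it by an amount in $[-1,2]$. McDiarmid's inequality gives $\mathbb P(|\zeta_n-\mathbb E\zeta_n|>s)\le2e^{-2ns^2/9}$. The Borel–Cantelli lemma and bounded convergence finish the proof. ∎

**Lemma A.2.**

(a) *If $\operatorname{mesh}(\mathcal B_m)\to0$ and $c:[0,1]\to\mathbb Z$ is Borel, then $\rho_{\mathcal B_m}\{c(x)\ne c(x')\}\to0$.*

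(b) *$d(P)=0$ for all $P\in\mathcal S_\mu$.*

(c) *For each $P\in\mathcal P_\mu$ there are partitions $\mathcal A_k$, each refining the preceding one, such that $\operatorname{mesh}(\mathcal A_k)\to0$ and $|Z_P(\mathcal A_k)-\zeta(P)|\to d(P)$.*

*Proof.* (a) Given $\eta>0$, Lusin's theorem provides a compact set of measure at least $1-\eta$ on which $c$ is uniformly continuous. The probability in question is then at most $2\eta$ for large $m$.

(b) Let $c(x)$ index the value of $\mu_x$, and apply (a) to (A.1).

(c) Choose $\mathcal B_m$ with mesh tending to zero and $|Z_P(\mathcal B_m)-\zeta(P)|\to d(P)$. Fix a partition $\mathcal A$, and write $\vee$ for the common refinement. The probability $\rho_{\mathcal A\vee\mathcal B_m}$ dominates the restriction of $\rho_{\mathcal B_m}$ to pairs in the same cell of $\mathcal A$. By (a), the mass of this restriction tends to $1$. Hence $Z_P(\mathcal A\vee\mathcal B_m)-Z_P(\mathcal B_m)\to0$. Starting from the trivial partition, set $\mathcal A_k=\mathcal A_{k-1}\vee\mathcal B_{m_k}$ with $m_k$ increasing fast enough. ∎

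The next proof uses Pólya's (1949) representation of a convex function as a mixture of triangular functions.

**Lemma A.3** (Upper bound). *For $P\in\mathcal P_\mu$, we have $\limsup_n|\mathbb E_P\zeta_n-\zeta(P)|\le d(P)$.*

*Proof.* Two observations at $x<x'$ are consecutive with probability $(1-(x'-x))^{n-2}$. Since $K$ is symmetric,
$$
\mathbb E_P\zeta_n=\frac{n-1}{2}\iint K(x,x')(1-|x-x'|)^{n-2}\,dx\,dx'.
$$
For $n\ge4$ let $R\sim\mathrm{Beta}(3,n-3)$, so that $\mathbb ER=3/n$. For $0\le s\le1$,
$$
\mathbb E\Big[\frac{(1-s/R)_+}{R}\Big]
=\frac{(n-1)(n-2)(n-3)}2\int_s^1(r-s)(1-r)^{n-4}\,dr
=\frac{n-1}2(1-s)^{n-2}.
$$
Let $\theta$ be uniform on $[0,1]$ and independent of $R$. Let $\mathcal B$ be the partition cut out by the grid $R(\theta+\mathbb Z)$. Given $R$, the points $x,x'$ share a cell with probability $(1-|x-x'|/R)_+$. Therefore
$$
\mathbb E_P\zeta_n=\mathbb E\sum_{A\in\mathcal B}\frac1R\int_A\int_AK\,dx\,dx' .
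$$
All cells have length $R$, except at most two shorter ones. The sum thus differs from $Z_P(\mathcal B)$ by at most $2R$, and
$$
|\mathbb E_P\zeta_n-\zeta(P)|\le\mathbb E\,\omega_P(R)+6/n .
$$
The right side tends to $d(P)$, because $R\to0$ in probability. ∎

**Lemma A.4** (Lower bound). *For every $P\in\mathcal P_\mu$ and every estimator $T$, there is $P^*\in\mathcal P_\mu$ such that*
$$
\limsup_n\mathbb E_{P^*}|T_n-\zeta(P^*)|\ge d(P)-e_0(T).
$$

*Proof.* Truncating $T_n$ to $[0,1]$ increases no error, so assume $0\le T_n\le1$. Take $\mathcal A_k$ from Lemma A.2(c). Write $Z_k=Z_P(\mathcal A_k)$ and $\bar\mu_A=\lambda(A)^{-1}\int_A\mu_x\,dx$.

*Step 1: generating a uniform point cell by cell.* Let $V=(V_1,V_2,\dots)$ be i.i.d. uniform, and put $a_0=[0,1]$. Use $V_k$ to select a cell $a_k\in\mathcal A_k$ inside $a_{k-1}$, with probability proportional to its measure. Then $a_k=a_k(V)$ depends only on $V_1,\dots,V_k$. Let $\tau(V)$ be the unique point in the closures of all the $a_k$.

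The sequence $(a_k)$ has the same law as the sequence of cells containing a uniform point. Hence $\tau(V)$ is uniform on $[0,1]$. Given $V_1,\dots,V_k$, it is uniform on $a_k(V)$.

*Step 2: relabelling the covariate.* By splitting binary digits, choose Borel functions $b_0,b_1,\dots$ on $[0,1]$ that are i.i.d. uniform under $\lambda$. Let $G=(G_{k,j})_{k\ge1,j\ge0}$ be an array of i.i.d. uniform variables. For integers $N_k$ to be chosen below, put
$$
V_k^G(x)=b_k(x)+G_{k,\lfloor N_kb_0(x)\rfloor}\pmod 1 .
$$
For every fixed $G$, conditioning on $b_0(X)$ shows that $V^G(X)$ is an i.i.d. uniform sequence when $X\sim\lambda$.

Define laws $P_G$ and $P_{G,k}$ by taking $X\sim\lambda$ and the respective conditional laws
$$
U\mid X=x\ \sim\ \mu_{\tau(V^G(x))},\qquad\qquad U\mid X=x\ \sim\ \bar\mu_{a_k(V^G(x))}.
$$
By Step 1,
$$
P_G\in\mathcal P_\mu,\quad \zeta(P_G)=\zeta(P),\qquad P_{G,k}\in\mathcal S_\mu,\quad \zeta(P_{G,k})=Z_k .
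$$
The law $P_{G,k}$ involves only $N_1,\dots,N_k$ and the first $k$ rows of $G$.

*Step 3: choosing the scales.* Put $N_1=1$, and suppose that $N_1,\dots,N_k$ have been chosen. By the definition of $e_0(T)$ and the reverse Fatou lemma, there is a nonrandom $n_k\ge k$ with
$$
\mathbb E_G\,\mathbb E_{P_{G,k}}|T_{n_k}-Z_k|\le e_0(T)+1/k. \tag{A.2}
$$
Set $N_{k+1}=k\,n_k^2N_k$.

*Step 4: comparing the two experiments.* Draw $G$, and then draw $n_k$ observations from $P_G$. The $X_i$ are independent of $G$. With probability at least $1-1/k$, the integers $\lfloor N_{k+1}b_0(X_i)\rfloor$, $i\le n_k$, are distinct. On this event the integers $\lfloor N_lb_0(X_i)\rfloor$ are distinct for every $l>k$, since $N_{k+1}$ divides $N_l$.

Condition on the $X_i$ and on the first $k$ rows of $G$. On the event above, the variables $V_l^G(X_i)$ with $l>k$ and $i\le n_k$ use different entries of $G$. They are therefore i.i.d. uniform. By Step 1, the $U_i$ are conditionally independent with laws $\bar\mu_{a_k(V^G(X_i))}$. These are also their conditional laws when sampling from $P_{G,k}$.

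After averaging over $G$, the two sample distributions thus differ by at most $1/k$ in total variation. With (A.2) and the triangle inequality, this gives
$$
\mathbb E_G\,\mathbb E_{P_G}|T_{n_k}-\zeta(P)|\ge|Z_k-\zeta(P)|-e_0(T)-2/k .
$$
A second use of the reverse Fatou lemma yields
$$
\mathbb E_G\Big[\limsup_k\mathbb E_{P_G}|T_{n_k}-\zeta(P_G)|\Big]\ge d(P)-e_0(T).
$$
For some realization of $G$, the quantity in brackets is at least its mean. Take $P^*=P_G$ for that realization. ∎

*Proof of Theorem 2.* Lemmas A.1 and A.3 give $\limsup_n\mathbb E_P|\zeta_n-\zeta(P)|\le d(P)$. Hence $\Delta\le\sup_Pd(P)$, and $e_0$ vanishes for $\zeta_n$ by Lemma A.2(b). Lemma A.4 gives $e(T)+e_0(T)\ge\sup_Pd(P)$ for every $T$. Taking $T_n=\zeta_n$ shows that
$$
\Delta=\sup_{P\in\mathcal P_\mu}d(P). \tag{A.3}
$$
The stated inequalities follow, since $e_0(T)\le e(T)$. ∎

## Appendix B. Proof of Theorem 1

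**Lemma B.1.** *If (R$_\mu$) holds, then $d(P)=0$ for every $P\in\mathcal P_\mu$.*

*Proof.* Let $q(x,s)$ be the $s$-quantile of $\mu_x$, which is jointly Borel. Put $p_{s,t}(x)=(q(x,s),q(x,t))$. Then
$$
D(x,x')=\int_0^1\!\!\int_0^1\square h\big(p_{s,t}(x),p_{s,t}(x')\big)\,ds\,dt. \tag{B.1}
$$
Let $\pi$ be the law of $p_{s,t}(x)$ when $x,s,t$ are independent and uniform. Both marginals of $\pi$ equal $\mu$.

Fix $\varepsilon>0$, and take a maximal family of disjoint $\varepsilon$-flat sets of positive $\pi$-measure. This family is countable, say $C_1,C_2,\dots$. Its union has full measure, since otherwise (R$_\mu$) would apply to the restriction of $\pi$ to the complement.

Let $c_{s,t}(x)=j$ if $p_{s,t}(x)\in C_j$, and let $c_{s,t}(x)=0$ if there is no such $j$. For almost every $(s,t)$, we have $c_{s,t}\ne0$ almost everywhere. By (A.1) and (B.1), every partition $\mathcal B$ satisfies
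$$
2|\zeta(P)-Z_P(\mathcal B)|\le\varepsilon+2\iint\rho_{\mathcal B}\{c_{s,t}(x)\ne c_{s,t}(x')\}\,ds\,dt .
$$
Along any sequence of partitions with mesh tending to zero, the integral tends to zero by Lemma A.2(a) and dominated convergence. Thus $d(P)\le\varepsilon/2$ for every $\varepsilon>0$. ∎

For the converse, we must pass from averages of $D$ over bins to pointwise bounds on $D$. There are two obstacles: $D$ may change sign, and the averages ignore $\lambda\otimes\lambda$-null sets. We overcome both by applying the hypothesis to a second distribution, in which nearby values of $x$ are merged in pairs.

**Lemma B.2.** *Suppose that $d$ vanishes on $\mathcal P_\mu$. Let $P\in\mathcal P_\mu$ and $r>0$. Let $\rho$ be a probability measure on $\{(x,x')\in[0,1]^2:|x-x'|\le r\}$ whose two marginals sum to $2\lambda$. Then*
$$
\Big|\int D\,d\rho\Big|\le4\,\omega_P(4r).
$$

*Proof.* Choose Borel maps $a,a':[0,1]\to[0,1]$ with $|a-a'|\le r$ and joint law $\rho$ under $\lambda$. The conditional laws $\mu'_v=(\mu_{a(v)}+\mu_{a'(v)})/2$ define a law $P'\in\mathcal P_\mu$. Expanding $H(\mu'_v,\mu'_v)$ gives
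$$
\zeta(P')=\zeta(P)-\tfrac14\int D\,d\rho. \tag{B.2}
$$

Let $\mathcal C$ be a partition such that $a$ varies by at most $r$ on each cell. For $C\in\mathcal C$, let $\nu_C$ be the average of the images of $\lambda|_C$ under $a$ and $a'$. Then $\sum_C\nu_C=\lambda$. Each $\nu_C$ has mass $\lambda(C)$ and is carried by an interval of length at most $3r$. With $K$ still referring to $P$, we have
$$
Z_{P'}(\mathcal C)=\sum_C\frac1{\lambda(C)}\iint K\,d\nu_C\,d\nu_C .
$$

We approximate this expression by values of $Z_P$. Split each dyadic interval $J$ of length $2^{-\ell}$ into subintervals of lengths $\nu_C(J)$, $C\in\mathcal C$, taking pieces of length zero to be empty. Let $A_C^\ell$ be the union of the pieces assigned to $C$. Then $\lambda(A_C^\ell)=\lambda(C)$. These sets form a partition $\mathcal A^\ell$ of mesh at most $3r+2^{1-\ell}$.

The measures $\lambda|_{A_C^\ell}\otimes\lambda|_{A_C^\ell}$ and $\nu_C\otimes\nu_C$ are both dominated by $\lambda\otimes\lambda$. They agree on dyadic squares of side $2^{-\ell}$. Since dyadic step functions are dense in $L^1(\lambda\otimes\lambda)$, it follows that $Z_P(\mathcal A^\ell)\to Z_{P'}(\mathcal C)$. Hence
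$$
|Z_{P'}(\mathcal C)-\zeta(P)|\le\omega_P(4r).
$$
Now refine $\mathcal C$ so that its mesh tends to zero. Since $d(P')=0$, we obtain $|\zeta(P')-\zeta(P)|\le\omega_P(4r)$. The claim follows from (B.2). ∎

We use the following theorem of Kellerer (1984, Proposition 3.3); see also Beiglböck et al. (2009, Proposition 2.1 and Remark 2.3). For every Borel set $B\subset[0,1]^2$,
$$
\sup_\rho\rho(B)=\inf\big\{\lambda(S_1)+\lambda(S_2):B\subset(S_1\times[0,1])\cup([0,1]\times S_2)\big\}. \tag{B.3}
$$
Here $\rho$ ranges over probability measures with both marginals $\lambda$, and $S_1,S_2$ range over Borel sets.

**Lemma B.3.** *Suppose that $d$ vanishes on $\mathcal P_\mu$. For $P\in\mathcal P_\mu$ and $\varepsilon,\eta>0$, there are $r>0$ and a Borel set $S$ with $\lambda(S)<\eta$ such that*
$$
|D(x,x')|\le\varepsilon\quad\text{whenever }x,x'\notin S\text{ and }|x-x'|\le r .
$$

*Proof.* Choose $r$ with $4\omega_P(4r)/\varepsilon<\eta/2$, and put
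$$
B_\pm=\{(x,x'):\pm D(x,x')>\varepsilon,\ |x-x'|\le r\}.
$$
Let $\rho_0$ have both marginals $\lambda$. Let $\sigma$ be its restriction to $B_+$, with marginals $\sigma_1,\sigma_2\le\lambda$. Add to $\sigma$ the measure on the diagonal whose marginal is $\lambda-(\sigma_1+\sigma_2)/2$. The resulting probability measure satisfies the hypotheses of Lemma B.2.

Since $D$ vanishes on the diagonal, that lemma gives $\varepsilon\rho_0(B_+)\le4\omega_P(4r)$. By (B.3), some Borel set $S_+$ with $\lambda(S_+)<\eta/2$ contains a coordinate of every point of $B_+$. The same argument gives $S_-$ for $B_-$. Take $S=S_+\cup S_-$. ∎

*Proof of Theorem 1.* Lemmas B.1, A.3 and A.1 show that (i) implies (ii). Clearly (ii) implies (iii).

Assume (iii). After truncation to $[0,1]$, the estimator has $e(T)=0$. By Theorem 2 and (A.3), $d$ vanishes on $\mathcal P_\mu$.

Let $\pi$ be a nonzero finite measure whose marginals have densities $f_1,f_2$ with respect to $\mu$. For a large enough $M\ge1$, the measure
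$$
\pi_0=M^{-1}\pi|_{\{f_1\le M\}\times\{f_2\le M\}}
$$
is nonzero. We have $\pi_0\le\pi$, and both marginals of $\pi_0$ are at most $\mu$. Let $m\in(0,1]$ be its mass.

Choose a Borel map $w(x)=(y(x),z(x))$ into $(0,1)^2$ that carries $\lambda|_{[0,m]}$ to $\pi_0$. Extend it to $(m,1]$ so that each of $y$ and $z$ has law $\mu$ under $\lambda$. This is possible because each marginal of $\pi_0$ falls short of $\mu$ by a nonnegative measure of mass $1-m$. The conditional laws
$$
\delta_{y(x)},\qquad\delta_{z(x)},\qquad\tfrac12(\delta_{y(x)}+\delta_{z(x)})
$$
define three members of $\mathcal P_\mu$. Let $D_1,D_2,D_3$ be their functions $D$. Bilinearity and symmetry of $H$ give
$$
2\,\square h(w(x),w(x'))=4D_3(x,x')-D_1(x,x')-D_2(x,x').
$$

Fix $\varepsilon>0$ and apply Lemma B.3 to each of the three laws with $\eta=m/3$. We obtain $r>0$ and a Borel set $S$ with $\lambda(S)<m$ such that
$$
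|\square h(w(x),w(x'))|\le3\varepsilon\quad\text{whenever }x,x'\notin S\text{ and }|x-x'|\le r .
$$
By Lusin's theorem, $[0,m]\setminus S$ contains a compact set $L$ of positive measure and diameter at most $r$ on which $w$ is continuous. The set $w(L)$ is compact and $3\varepsilon$-flat, and
$$
\pi(w(L))\ge\pi_0(w(L))\ge\lambda(L)>0 .
$$
Since $\varepsilon$ is arbitrary, (i) holds. ∎

## Appendix C. Remaining proofs

*Proof of Corollary 1.* Remove from each $\Gamma_j$ the countably many points at which a one-sided limit does not exist. On the remainder, define the Borel function $\beta_j=2h-h_j^+-h_j^-$.

Let $\pi$ be a finite non-atomic measure, and let $A\subset\Gamma_j$ be Borel with $\pi(A)>0$. By Lusin's theorem, there is a compact $L\subset A$ of positive measure such that $h|_L$ is continuous. Choose $w_0$ in the support of $\pi|_L$. It is not isolated in $L$. For distinct points $w=(y,z)$ and $w'=(y',z')$ of $L$, strict monotonicity places $(y,z')$ and $(y',z)$ on opposite sides of the curve. Consequently,
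$$
\square h(w,w')\to\beta_j(w_0)\quad\text{as }w,w'\to w_0\text{ in }L,\ w\ne w'. \tag{C.1}
$$

Suppose that the midpoint rule holds, and let $\pi$ be any nonzero finite measure on $(0,1)^2$. There are three cases.

- If $\pi$ charges a horizontal or vertical line, that line is $0$-flat.
- If $\pi$ charges the set of continuity points of $h$, one such point lies in its support. A small square around that point is $\varepsilon$-flat and has positive measure.
- Otherwise $\pi$ is non-atomic and charges $A=\{\beta_j=0\}$ for some $j$. By (C.1), a small neighbourhood of $w_0$ in $L$ is $\varepsilon$-flat and has positive measure.

Thus (R$_\mu$) holds for every $\mu$.

Suppose that the midpoint rule fails. Then $\{|\beta_j|>\varepsilon\}$ is an uncountable Borel set for some $j$ and some $\varepsilon>0$. It therefore carries a non-atomic probability measure $\pi$. By (C.1), no set of positive $\pi$-measure is $\varepsilon$-flat. So (R$_\mu$) fails whenever both marginals of $\pi$ are absolutely continuous with respect to $\mu$, for example when $\mu$ is their average.

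For $h=\psi(|y-z|)$, the curves are the diagonal and the lines $z=y\pm t$, where $t$ ranges over the jumps of $\psi$ in $(0,1)$. The function $\beta_j$ equals $-2\psi(0+)$ on the diagonal and $2\psi(t)-\psi(t-)-\psi(t+)$ on the other lines. If one of these constants is nonzero, take $\pi$ uniform on that line. Its marginals are absolutely continuous, so (R$_\lambda$) fails. ∎

*Proof of Corollary 2.* Since $\zeta=0$ when $X=U$, Theorem 1 shows that (i) implies (ii).

Assume (ii). We have $n\zeta_n\ge\sum_{i=1}^n\min_{j\ne i}h(U_i,U_j)-1$. Hence
$$
\mathbb E\min_{2\le j\le n}h(U_1,U_j)\le\mathbb E\zeta_n+1/n\to0 .
$$
Thus $\inf_{j\ge2}h(U_1,U_j)=0$ a.s. By Fubini's theorem, almost every realization of $\{U_2,U_3,\dots\}$ serves as $Q$ in (iii).

Assume (iii), and fix $\eta>0$. The sets $B_q=\{y\in(0,1):h(y,q)\le\eta^2\}$, $q\in Q$, cover $\mu$-almost every point. For $y,y'\in B_q$ and $z\in(0,1)$, the bound $h\le1$ and the triangle inequality give
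$$
|h(y,z)-h(y',z)|\le2\sqrt{h(y,y')}\le4\eta .
$$
So each strip $B_q\times(0,1)$ is $8\eta$-flat. Every measure allowed in (R$_\mu$) charges one of these strips, which proves (i). ∎

*Proof of Theorem 3.* The negative statement is Theorem 1 with $\mu=\lambda$.

Assume (R$_\lambda$), and put $U_i=F_Y(Y_i)$. These variables are i.i.d. uniform. Choose Lipschitz functions $g_m$ on $[0,1]^2$, with constants $L_m$, such that $\iint|h-g_m|\,d\lambda\,d\lambda\le m^{-3}$. Let $\zeta_m^*$ be the statistic $\zeta_m$ computed with $g_m$ in place of $h$. Then
$$
\mathbb E|\zeta_m^*-\zeta_m|\le\frac1m\sum_{i\ne j}\mathbb E|h-g_m|(U_i,U_j)\le m^{-2}.
$$
These bounds are summable, so Theorem 1 gives $\zeta_m^*\to\tilde\zeta$ a.s.

For large $n$, let $m_n$ be the largest $m\le n$ with $L_m\le n^{1/3}$. Then $m_n\to\infty$. Define $T_n$ by replacing each $U_i$ in $\zeta_{m_n}^*$ with $F_{Y,n}(Y_i)$, where $F_{Y,n}$ is the empirical c.d.f. of all $n$ responses. This is a rank statistic, and
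$$
|T_n-\zeta_{m_n}^*|\le2n^{1/3}\|F_{Y,n}-F_Y\|_\infty .
$$
The right side tends to zero a.s., by the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma. ∎
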